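# One Gradient Identity Yields the Mirror Symmetry Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A mirror symmetry of a loss function singles out the parameters with $O^Tw=0$. Ziyin (2024) proved that on this subspace the gradient is tangent and the Hessian splits into two blocks, and that strong weight decay favors the subspace and eventually confines all minima to it. We give a simpler proof of the whole theorem. The symmetry is used once, to write the component of the gradient normal to the mirror as a difference of two gradients. Evaluating this identity, differentiating it, and applying the mean value theorem to it give the three claims that depend on symmetry. The remaining claim follows from the Pythagorean theorem. No facts about convex functions or uniqueness of minimizers are needed. The same lines cover all critical points and give the optimal weight decay threshold.

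## 1 Introduction

Exchanging two neurons, flipping the signs of a pair of weights, or rotating a weight matrix often leaves the loss of a neural network unchanged. Ziyin (2024) observed that each of these invariances contains a reflection, and derived their common consequences from one four-part theorem. The original proof treats the parts by separate arguments. Yang and Ziyin (2025) later recovered the first two parts from general identities valid on the fixed-point set of a symmetry. Such identities cannot exclude minima outside that set. We work instead with an identity valid at every point, which serves for the local and global statements alike.

We consider the regularized loss

$$\ell_\gamma(w)=\ell_0(w)+\gamma\|w\|^2,\qquad w\in\mathbb R^d, \tag{1}$$

where $\gamma$ is the weight decay. The function $\ell_0$ may be the loss on one sample, on a minibatch, or on the training set. It is twice differentiable, meaning that $\nabla\ell_0$ exists and is a differentiable map. In particular, its Hessian is symmetric.

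This note makes three contributions:

1. we prove all four parts of the theorem, under the original hypotheses, from *one gradient identity* and the Pythagorean theorem;
2. we show that *the statement about minima follows from a converse of the statement about gradients*, and we obtain the sharp threshold for it;
3. we remove the global Hessian bound for the global minima of nonnegative $C^2$ losses.

Section 2 states the theorem and explains the simplification. Section 3 gives examples, and Section 4 credits earlier work. The complete proofs are in Appendix A.

## 2 One Identity Gives the Constraints

### 2.1 Main Theorem

Let $O$ be a matrix with orthonormal columns, and put $P=OO^T$ and $R=I-2P$. Then $P$ is an orthogonal projection, $R^T=R$, and $R^2=I$. Since $\|Pw\|=\|O^Tw\|$, we have $\ker P=\ker O^T$. We call this subspace the *mirror*.

**Definition 1.** The loss $\ell_0$ has the *$O$-mirror symmetry* when $\ell_0(Rw)=\ell_0(w)$ for every $w$.

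As in the original theorem, the next hypothesis enters only in part 4.

**Assumption 1.** There is a real number $\lambda_{\min}$ with $\nabla^2\ell_0(w)\succeq\lambda_{\min}I$ for every $w$.

**Theorem 1** (Ziyin, 2024, Theorem 1). *Suppose that $\ell_0$ has the $O$-mirror symmetry.*

1. *For every $\gamma$, $O^Tw=0$ implies $O^T\nabla\ell_\gamma(w)=0$.*
2. *If $O^Tw=0$, then $\nabla^2\ell_0(w)$ has an orthonormal eigenbasis, part of which spans $\ker O^T$ while the remainder spans $\operatorname{im}OO^T$.*
3. *If $O^Tw\ne0$, there is a $\gamma_0$ such that $\ell_\gamma((I-OO^T)w)<\ell_\gamma(w)$ whenever $\gamma>\gamma_0$.*
4. *Under Assumption 1, there is a $\gamma_1$ such that, whenever $\gamma>\gamma_1$, every local or global minimum of $\ell_\gamma$ satisfies $O^Tw=0$.*

We prove part 4 for every critical point, with $\gamma_1=-\lambda_{\min}/2$.

The proof rests on the familiar equivariance of the gradient, written as a difference:

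$$\nabla\ell_\gamma(w)-\nabla\ell_\gamma(w-2Pw)=2P\,\nabla\ell_\gamma(w). \tag{2}$$

In words, the normal component of the gradient is half the change in the gradient between a point and its mirror image. On the mirror the two points coincide, which is part 1. The derivative of (2) there says that the Hessian commutes with $P$, which is part 2. Off the mirror the points differ, and under strong weight decay so do their gradients. The right side is then nonzero, which is part 4.

### 2.2 Structure of the Proof

The table lists the steps of the original proof, of the shortest route we can assemble from later work and textbooks, and of the present proof. Part 3 is the same norm comparison in all three.

| | Ziyin (2024) | Yang and Ziyin (2025), completed by the textbook convexity argument | This note |
|---|---|---|---|
| Part 1 | Reflect a line through $w$, take a limit, and vary its direction | Specialize a first-order identity on the fixed-point set | Evaluate (2) |
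| Part 2 | Reflect a two-parameter family, take two limits, deduce two invariant subspaces, and diagonalize | Specialize a second-order identity, deduce two invariant subspaces, and diagonalize | Differentiate (2) and diagonalize |
| Part 4 | Pass from a positive Hessian to a strictly monotone gradient, project a critical point onto the mirror, and reach a contradiction using part 1 | Pass from a positive Hessian to strict convexity, show that local minima are global and unique, and apply the symmetry again | Apply the mean value theorem to (2) |

Compared with the original, the separate symmetry arguments for parts 1 and 2 disappear, as does the dependence of part 4 on part 1. Compared with the middle column, parts 1 and 2 are the same chain-rule calculation without the general framework, and the saving is in part 4. The convexity argument and its second use of the symmetry are replaced by one application of the mean value theorem to a formula already in hand.

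### 2.3 The Converse of Part 1

The inequality that proves part 4 holds at every point, so it also controls approximate critical points.

**Corollary 1.** *Suppose that $\ell_0$ has the $O$-mirror symmetry and satisfies Assumption 1, and let $\gamma>-\lambda_{\min}/2$. Then, for every $w$,*

$$\|O^Tw\|\le\frac{\|O^T\nabla\ell_\gamma(w)\|}{\lambda_{\min}+2\gamma}.$$

*In particular, $O^T\nabla\ell_\gamma(w)=0$ if and only if $O^Tw=0$.*

### 2.4 The Role of the Hessian Bound

The proof uses Assumption 1 only in the direction $Pw$, at one point of the segment from $w$ to $Rw$. Any ball centered at the origin that contains $w$ also contains this segment. A local bound therefore suffices for global minima.

**Corollary 2.** *Suppose that $\ell_0$ is nonnegative, is $C^2$, and has the $O$-mirror symmetry. Let $\lambda_B$ be the minimum over the closed unit ball of the smallest eigenvalue of $\nabla^2\ell_0$. If $\gamma>\max\{\ell_0(0),-\lambda_B/2\}$, then every global minimum of $\ell_\gamma$ satisfies $O^Tw=0$.*

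For local minima, Assumption 1 cannot simply be dropped. The even function $\ell_0(w)=1+\cos(w^4)$ on $\mathbb R$ gives $\ell_\gamma'(w)=2w(\gamma-2w^2\sin(w^4))$. For every $\gamma$, this derivative passes from negative to positive values at arbitrarily large $w$. Hence there are local minima off the mirror $\{0\}$.

## 3 Examples

The three symmetries below, and their reductions to mirrors, are those of Ziyin (2024). We use them to illustrate the refinements in Section 2.

### 3.1 Rescaling Symmetry Can Violate the Hessian Bound

Suppose that $\ell_0(a,b)=\ell_0(\rho a,b/\rho)$ for all $\rho\neq0$. Taking $\rho=-1$ gives a mirror symmetry with $P=I$ and constraint $a=b=0$.

For $\ell_0(a,b)=(ab-1)^2$, the Hessian at $(s,s)$ has the eigenvalue $2-2s^2$ in the direction $(1,-1)$. Thus Assumption 1 fails even in this basic case. Corollary 2 still applies.

### 3.2 Rotation Symmetry Attains the Threshold

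Take $\ell_0(w)=(\|w\|^2-c)^2$ with $c>0$. It is invariant under all orthogonal maps, so it has every mirror symmetry. Its Hessian is $4(\|w\|^2-c)I+8ww^T$, which gives $\lambda_{\min}=-4c$ and $\gamma_1=2c$.

For each $\gamma<2c$, the global minima of $\ell_\gamma$ form the sphere $\|w\|^2=c-\gamma/2$, which lies in no proper subspace. So for every negative $\lambda_{\min}$ and every $P\neq0$, the threshold $-\lambda_{\min}/2$ cannot be lowered.

The original proof prints the condition $\gamma>\lambda_{\min}$. The case $c=\gamma=1$ shows that this condition is insufficient. The slip does not affect the original statement, which leaves $\gamma_1$ unspecified.

### 3.3 Permutation Symmetry Bounds the Distance Between Neurons

Suppose that $\ell_0(a,b)=\ell_0(b,a)$, where $a$ and $b$ collect the weights of two neurons. Here $P(a,b)=\tfrac12(a-b,\,b-a)$. Under the hypotheses of Corollary 1,

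$$\|a-b\|\le\frac{\|\nabla_a\ell_\gamma-\nabla_b\ell_\gamma\|}{\lambda_{\min}+2\gamma}.$$

Two neurons with nearly equal gradients must then have nearly equal weights.

## 4 Related Works

Theorem 1 is due to Ziyin (2024), and our proof of part 3 is the argument given there. The closest later treatment is Yang and Ziyin (2025, Theorem 2 and Corollary 4), which covers parts 1 and 2. Chen et al. (2023) had earlier shown that reflection symmetries, even approximate ones, generate invariant sets of stochastic gradient descent.

None of the individual tools used here is new. Part 1 is the linear case of the observation behind the principle of symmetric criticality (Palais, 1979). The equivariance of gradients, and the commutation of a linearization with the symmetries fixing its base point, are standard in equivariant dynamics (Golubitsky et al., 1988; Field, 2007). The existence of symmetric solutions to symmetric convex problems is also classical (Boyd and Vandenberghe, 2004, Exercise 4.4). Our mean value step is the usual proof of gradient monotonicity, carried out on a single segment.

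The nearest use of equivariance away from the mirror that we know is Yang et al. (2025, Lemma 2). They combine permutation equivariance with a Lipschitz bound to control the distance between two neurons after a training step. Our contribution is to arrange the whole theorem around (2), and to record the refinements this gives.

## 5 Conclusion

The three parts of the mirror symmetry theorem that involve symmetry follow directly from one identity, which compares the gradient at a point with the gradient at its mirror image. The resulting proof has fewer steps than the earlier routes. It also gives the sharp threshold $-\lambda_{\min}/2$ and a bound on the distance to the mirror at every point.

## Appendix A Proofs

### A.1 Proof of Theorem 1

*Proof.* Since $R$ preserves norms, $\ell_\gamma(Rw)=\ell_\gamma(w)$. The chain rule and $R^T=R=R^{-1}$ give $\nabla\ell_\gamma(Rw)=R\nabla\ell_\gamma(w)$. Substituting $R=I-2P$, we obtain for every $w$

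$$\nabla\ell_\gamma(w)-\nabla\ell_\gamma(w-2Pw)=2P\,\nabla\ell_\gamma(w). \tag{2}$$

**Part 1.** If $Pw=0$, the left side of (2) is zero, so $P\nabla\ell_\gamma(w)=0$.

**Part 2.** Take $\gamma=0$ and differentiate (2) at a point with $Pw=0$. With $H=\nabla^2\ell_0(w)$, this gives $H-H(I-2P)=2PH$, that is, $HP=PH$. Commuting real symmetric matrices have a common orthonormal eigenbasis. Its vectors with $P$-eigenvalue $0$ span $\ker P$, and those with $P$-eigenvalue $1$ span $\operatorname{im}P$.

**Part 3.** By the Pythagorean theorem,

$$\ell_\gamma(w)-\ell_\gamma(w-Pw)=\ell_0(w)-\ell_0(w-Pw)+\gamma\|Pw\|^2.$$

If $Pw\ne0$, this is positive for all sufficiently large $\gamma$.

**Part 4.** Put $v=Pw$ and multiply (2) by $v^T/2$, noting that $v^TP=v^T$. The mean value theorem for $t\mapsto v^T\nabla\ell_\gamma(w-tv)$ on $[0,2]$ gives a $t\in(0,2)$ with

$$v^T\nabla\ell_\gamma(w)=v^T\nabla^2\ell_\gamma(w-tv)\,v\ \ge\ (\lambda_{\min}+2\gamma)\|v\|^2. \tag{3}$$

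At a critical point, and so at any minimum, the left side is zero. If $\gamma>-\lambda_{\min}/2$, this forces $v=0$. ∎

### A.2 Proof of Corollary 1

*Proof.* By the Cauchy–Schwarz inequality, the left side of (3) is at most $\|v\|\,\|P\nabla\ell_\gamma(w)\|$. If $v\ne0$, dividing by $(\lambda_{\min}+2\gamma)\|v\|$ gives the bound, and if $v=0$ the bound is trivial. Together with part 1, it gives the stated equivalence. ∎

### A.3 Proof of Corollary 2

*Proof.* We have $\gamma>\ell_0(0)\ge0$, and a global minimum $w$ satisfies

$$\gamma\|w\|^2\le\ell_\gamma(w)\le\ell_\gamma(0)=\ell_0(0)<\gamma.$$

Thus $w$, $Rw$, and the segment joining them lie in the unit ball. The point $w-tv$ in (3) is on this segment, so (3) holds at $w$ with $\lambda_B$ in place of $\lambda_{\min}$. Its left side is zero and $\lambda_B+2\gamma>0$, so $v=Pw=0$. ∎
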